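# A short proof of the impulse-time optimality conditions for Volterra equations, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the Belbas–Schmidt formula for the derivative of the cost of an impulsive Volterra system with respect to an impulse time, and of the resulting necessary condition at an interior minimum. One co-state and one increment identity replace the variational equations and their resolvent theory. We assume the smoothness conditions of Belbas and Schmidt, and the existence of the derivative of the pre-impulse state that occurs in their formula. Their printed formulas can fail when the impulses depend on the state. We give a counterexample and prove the corrected formulas.

**Key words:** Volterra integral equations, impulse times, co-state, increment method.

## 1. Introduction.

In a system governed by an ordinary differential equation, the displacement of an impulse reaches the future only through the current state. In a Volterra system it also acts through the memory integral, and through every later impulse that remembers an earlier state. A condition for the optimal timing of impulses has to account for all these effects.

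Schmidt [S1, S2] studied Volterra equations with switching controls and no jumps of the state. Belbas and Schmidt treated jumps at fixed times in [BS1], and jumps at variable times in [BS2]. The main result of [BS2], its Theorems 5.1 and 5.2, is a formula for the derivative of the cost with respect to each impulse time, together with the stationarity condition. The argument there differentiates the state equation, eliminates the pre-impulse states by sums over increasing paths, and constructs a resolvent kernel. It then uses a duality theorem from [BS1] to obtain equations for two families of co-states. We know of no other proof for this model.

Here we keep the pre-impulse states and give each its own multiplier. The co-state is then a single measure, consisting of a density and point masses at the impulse times and the final time. We integrate the difference of two state equations against this measure and add the difference of the costs. The unknown increments of the state cancel, and the formula remains. The state after the displaced impulse is estimated but never differentiated, and no path sums, resolvent or duality theorem are needed.

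The ingredients have a history. Cancelling state increments by a co-state is the classical increment method, associated with Rozonoer [R]. Adjoint formulas for switching times are known for ordinary differential equations [BH, XA, AH], delay equations [DVE] and semilinear evolution equations [RH]. Measures occur as multipliers for Volterra equations with state constraints [BVD, DO]. Solving the state equation one interval at a time is done in [BS1], which also uses a single co-state, built from path sums, for variations of the control values. Our contribution is the short argument for variable impulse times and the correction of the resulting formulas.

The proof is complete at the end of section 5. Section 6 translates the result, by linear algebra, into the form used in [BS2], and explains why the printed formulas must be amended. All references to [BS2] concern the arXiv text.

## 2. Statement of the problem.

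Let $S_N$ be the open set of all $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ with $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=T$. The control values $a_0,\dots,a_N\in\mathbb R^m$ are arbitrary but fixed. The functions $g_k$ and $G$ below may depend on them, and we suppress this dependence.

For $\tau_k<t\le\tau_{k+1}$, $0\le k\le N$ (with $t=0$ included when $k=0$), the control is $u(t)=a_k$ and the state $y(t)\in\mathbb R^n$ satisfies

$$y(t)=y_0(t)+\int_0^t f(t,s,y(s),u(s))\,ds+g_k(t,\tau_1,\dots,\tau_k,y_1,\dots,y_k).\tag{2.1}$$

Here $y_i:=y(\tau_i^-)=y(\tau_i)$ for $1\le i\le N+1$. We collect the discrete variables in

$$x:=(\tau_1,\dots,\tau_N,y_1,\dots,y_{N+1})$$

and abbreviate the last term of (2.1) to $g_k(t,x)$. The cost is

$$J(\boldsymbol\tau)=\int_0^T F(t,y(t),u(t))\,dt+G(x).\tag{2.2}$$

We use the conditions of [BS2], omitting differentiability in the control values:

(1). $y_0$ is continuous.

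(2). $f$ and $f_y$ are continuous for $0\le s\le t\le T$, and $f_y$ is bounded.

(3). Each $g_k$ and its first derivatives in $x$ are continuous in $(t,x)$, for $0\le t\le T$.

(4). $F$ and $F_y$ are continuous.

(5). $G$ is continuously differentiable.

Gradients are row vectors. When an index $j\in\{1,\dots,N\}$ has been fixed, we write, as in [BS2],

$$\Omega\varphi:=\varphi(\tau_j,y(\tau_j^-),a_{j-1})-\varphi(\tau_j,y(\tau_j^+),a_j)$$

for a function $\varphi(s,y,u)$. The symbol $\Omega f(t)$ refers to $\varphi=f(t,\cdot,\cdot,\cdot)$.

The formula of [BS2] contains the derivative $D_j$ of $y_j$ with respect to $\tau_j$, the other times being fixed. Its existence is taken for granted there, but does not follow from (1)–(5). For example, $N=1$, $f=g_k=F=0$ and $G=y_1$ give $J=y_0(\tau_1)$, an arbitrary continuous function. We therefore state this assumption wherever we use it. It holds if $y_0$, $f$ and $g_{j-1}$ are continuously differentiable in their first argument $t$. In that case, as we check in section 4,

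$$D_j=y_0'(\tau_j)+f(\tau_j,\tau_j,y_j,a_{j-1})+\int_0^{\tau_j}f_t(\tau_j,s,y(s),u(s))\,ds+\partial_tg_{j-1}(\tau_j,x).\tag{2.3}$$

## 3. The state and the co-state.

We use two classical facts (see, e.g., [M]).

- *Picard's theorem.* If $\phi$ and $\kappa$ are continuous and $\kappa$ is uniformly Lipschitz in $v$, then $v(t)=\phi(t)+\int_\alpha^t\kappa(t,s,v(s))\,ds$ has exactly one continuous solution on $[\alpha,\beta]$.
- *Gronwall's inequality.* If $v\ge0$ is bounded and measurable, and $v(t)\le A+C\int_\alpha^t v(s)\,ds$ with $C\geq 0$, then $v(t)\le Ae^{C(t-\alpha)}$.

We call a function *piecewise continuous* if its restriction to each $(\tau_k,\tau_{k+1})$ extends continuously to the closed interval.

**Lemma 3.1.** *Under (1)–(3), equation (2.1) has exactly one piecewise continuous solution. It is bounded uniformly for $\boldsymbol\tau$ in compact subsets of $S_N$.*

*Proof.* Once $y$ is known up to $\tau_k$, equation (2.1) on the next interval falls under Picard's theorem, with a free term determined by the past. A bound for the past gives a bound for this free term, by continuity of the data. Since $|f|\le C(1+|y|)$, Gronwall's inequality then bounds $y$ up to $\tau_{k+1}$. Induction on $k$ finishes the proof. ///

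Now fix $\boldsymbol\tau$, with its $y$, $u$ and $x$. Put $g(t,\xi):=g_k(t,\xi)$ for $\tau_k<t\le\tau_{k+1}$. The index $k$ is chosen by the fixed times, and does not change when the free variable $\xi$ moves away from $x$.

The *co-state* is a row-vector measure

$$\psi(dt)=p(t)\,dt+\sum_{k=1}^{N+1}q_k\,\delta_{\tau_k}(dt),$$

with $p$ piecewise continuous. Thus $\int_{(t,T]}\psi(ds)\,v(s)$ stands for $\int_t^Tp(s)v(s)\,ds+\sum_{\tau_k>t}q_kv(\tau_k)$. Define a continuous and a discrete Hamiltonian by

$$H(t,y,u):=F(t,y,u)+\int_{(t,T]}\psi(ds)\,f(s,t,y,u),\qquad \Phi(\xi):=G(\xi)+\int_{(0,T]}\psi(ds)\,g(s,\xi).\tag{3.1}$$

The co-state equations are

$$p(t)=H_y(t,y(t),u(t))\quad(t\ne\tau_0,\dots,\tau_{N+1}),\qquad q_k=\Phi_{y_k}(x)\quad(1\le k\le N+1).\tag{3.2}$$

Derivatives of $\Phi$ are always taken in $\xi$, with $\psi$ held fixed.

To write (3.2) out, set $K(s,t):=f_y(s,t,y(t),u(t))$ and $\lambda_k(s):=g_{y_k}(s,x)$. Note that $\lambda_k(s)=0$ for $s\le\tau_k$. With the derivatives of $F$ and $G$ evaluated along the fixed process, (3.2) reads

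$$p(t)=F_y(t)+\int_{(t,T]}\psi(ds)\,K(s,t),\qquad q_k=G_{y_k}+\int_{(\tau_k,T]}\psi(ds)\,\lambda_k(s).\tag{3.3}$$

**Lemma 3.2.** *Under (1)–(5), the linear system (3.3) has exactly one solution. This remains true with any piecewise continuous function in place of $F_y$ and any vectors in place of the $G_{y_k}$.*

*Proof.* Suppose $\psi$ is known on $(\tau_k,T]$, which is empty for $k=N+1$. The second equation gives $q_k$. On $(\tau_{k-1},\tau_k)$ the first equation then has the form $p(t)=\phi(t)+\int_t^{\tau_k}p(s)K(s,t)\,ds$, with $\phi$ known. Both $\phi$ and $K$ extend continuously to the endpoints, so Picard's theorem in reversed time gives $p$. Repeat for $k=N+1,N,\dots,1$. ///

## 4. Displacement of one impulse time.

Fix $j$, and choose $\rho>0$ with $\tau_{j-1}<\tau_j-\rho$ and $\tau_j+\rho<\tau_{j+1}$. Replace $\tau_j$ by $\tau_j+\theta$, where $|\theta|\le\rho$, and mark the new quantities with a hat. Set

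$$b:=\min(\tau_j,\tau_j+\theta),\qquad c:=\max(\tau_j,\tau_j+\theta),$$

$$z:=\hat y-y,\qquad d:=\hat y_j-y_j,\qquad \varepsilon:=|\theta|+|d|.$$

The prefix $\Delta$ denotes a new value minus the old one. In particular,

$$\Delta f(t,s):=f(t,s,\hat y(s),\hat u(s))-f(t,s,y(s),u(s)),\qquad \Delta g(t):=g(t,\hat x)-g(t,x).$$

**Lemma 4.1.** *Assume (1)–(5). As $\theta\to0$ we have $\varepsilon\to0$ and, uniformly for $c<t\le T$,*

$$z(t)=\theta\,\Omega f(t)+\int_c^t\Delta f(t,s)\,ds+\Delta g(t)+o(\theta),\tag{4.1}$$

$$\Delta J=\theta\,\Omega F+\int_c^T\Delta F(s)\,ds+\Delta G+o(\theta),\tag{4.2}$$

$$|z(t)|+|\hat x-x|=O(\varepsilon).\tag{4.3}$$

*Proof.* By Lemma 3.1, all arguments of the data stay in fixed compact sets.

Let $w$ be the state for $\theta=\rho$. It is continuous near $\tau_j$. For every $\theta$, including $\theta=0$, uniqueness gives $\hat y=w$ on $[0,\tau_j+\theta]$. Hence the old and new processes agree on $[0,b]$, and

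$$d=w(\tau_j+\theta)-w(\tau_j)\to0.\tag{4.4}$$

For $b<s\le c$, exactly one of the two processes has received its $j$-th impulse. The one that has not has control $a_{j-1}$ and state $w(s)$, which tends to $y(\tau_j^-)$. The one that has received it has control $a_j$ and, by (2.1), state

$$y_0(s)+\int_0^b f(s,\sigma,y(\sigma),u(\sigma))\,d\sigma+O(\theta)+g_j(s,\tau_1,\dots,\tau_{j-1},b,y_1,\dots,y_{j-1},w(b)),$$

which tends to $y(\tau_j^+)$. Both limits are uniform in $s$. The new process is the first of these when $\theta>0$ and the second when $\theta<0$. So, for either sign, uniform continuity gives

$$\int_b^c\Delta f(t,s)\,ds=\theta\,\Omega f(t)+o(\theta),\qquad \int_b^c\Delta F(s)\,ds=\theta\,\Omega F+o(\theta).$$

After $c$ both processes use the same control and the same $g_k$. Subtracting their equations (2.1), and their costs (2.2), gives (4.1) and (4.2).

The only components of $\hat x-x$ that can be nonzero are $\theta$, $d$ and the $z(\tau_k)$ with $k>j$. Thus (4.1) and the mean value theorem give, with $C$ independent of $\theta$,

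$$|z(t)|\le C\Big(\varepsilon+\int_c^t|z(s)|\,ds+\sum_{k:\,c<\tau_k<t}|z(\tau_k)|\Big).$$

Apply Gronwall's inequality successively on $(c,\tau_{j+1}]$, $(\tau_{j+1},\tau_{j+2}]$, and so on. At each step the sum, and the part of the integral over earlier intervals, are already known to be $O(\varepsilon)$. This proves (4.3). ///

By (4.4), $D_j=w'(\tau_j)$ whenever either side exists. If $y_0$, $f$ and $g_{j-1}$ are continuously differentiable in $t$, Leibniz's rule applied to the equation for $w$ shows that this derivative exists and equals (2.3).

## 5. The extremum principle for the impulse times.

Integrate (4.1) against $\psi$ over $(c,T]$, add (4.2), and exchange the order of integration in the double integral. By the definition of $H$,

$$\begin{aligned}\Delta J+\int_{(c,T]}\psi(dt)\,z(t)={}&\theta\Big[\Omega F+\int_{(c,T]}\psi(dt)\,\Omega f(t)\Big]\\&+\int_c^T\big[H(s,\hat y(s),u(s))-H(s,y(s),u(s))\big]\,ds\\&+\Big[\Delta G+\int_{(c,T]}\psi(dt)\,\Delta g(t)\Big]+o(\theta).\end{aligned}\tag{5.1}$$

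We evaluate the three terms on the right.

The interval $(\tau_j,c]$ contains no point mass of $\psi$, so the total variation of $\psi$ on it is $O(\theta)$. The first term is therefore $\theta\,\Omega H+O(\theta^2)$.

Since $\psi$ is a finite measure, $H_y$ is uniformly continuous in $y$ on bounded sets, uniformly in $s$. By the mean value theorem, (4.3) and (3.2), the second term is

$$\int_c^Tp(s)z(s)\,ds+o(\varepsilon).\tag{5.2}$$

Finally, $\Delta g$ vanishes on $(0,\tau_j]$ and is $O(\varepsilon)$ on $(\tau_j,c]$. So the third term is $\Phi(\hat x)-\Phi(x)+O(\theta\varepsilon)$. The function $\Phi$ is continuously differentiable by (3) and (5). By (4.3) and (3.2), the third term is therefore

$$\theta\,\Phi_{\tau_j}(x)+q_jd+\sum_{k>j}q_kz(\tau_k)+o(\varepsilon).\tag{5.3}$$

The terms containing $z$ in (5.2) and (5.3) add up to $\int_{(c,T]}\psi(dt)\,z(t)$. They cancel the same integral on the left of (5.1). If $D_j$ exists, then moreover $d=\theta D_j+o(\theta)$ and $\varepsilon=O(\theta)$. We have proved:

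**Theorem 5.1.** *Assume (1)–(5). Let $\boldsymbol\tau\in S_N$, and let $\psi$ be the unique solution of (3.2). When $\tau_j$ is displaced by $\theta\to0$, the changes $\Delta J$ of the cost and $d$ of the pre-impulse state satisfy*

$$\Delta J=\theta\big(\Omega H+\Phi_{\tau_j}(x)\big)+q_jd+o(|\theta|+|d|).\tag{5.4}$$

*If $D_j$ exists, in particular if $y_0$, $f$ and $g_{j-1}$ are continuously differentiable in $t$, then $\partial J/\partial\tau_j$ exists and*

$$\frac{\partial J}{\partial\tau_j}=\Omega H+\Phi_{\tau_j}(x)+q_jD_j.\tag{5.5}$$

///

Since $S_N$ is open, this derivative vanishes at a local minimum.

**Theorem 5.2.** *Assume (1)–(5), and let $\boldsymbol\tau\in S_N$ be a local minimizer of $J$. For every $j$ for which $D_j$ exists,*

$$H(\tau_j,y(\tau_j^+),a_j)-H(\tau_j,y(\tau_j^-),a_{j-1})=\Phi_{\tau_j}(x)+q_jD_j.\tag{5.6}$$

///

## 6. The form with two families of co-states.

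The formulation of [BS2] is obtained by eliminating the $q_k$ and splitting $p$ by linearity.

Let $\Lambda$ be the block matrix with entries $\Lambda_{ik}:=\lambda_k(\tau_i)$, $1\le i,k\le N+1$. It is strictly lower triangular. Hence $\Gamma:=(\mathrm{Id}-\Lambda)^{-1}$ exists, is lower triangular with identity blocks on the diagonal, and satisfies $\Gamma=\mathrm{Id}+\Lambda\Gamma$. The second equation in (3.3) is equivalent to

$$q_k=\sum_{i=k}^{N+1}\Big(G_{y_i}+\int_{\tau_i}^Tp\lambda_i\,ds\Big)\Gamma_{ik}.\tag{6.1}$$

Let $P$ be the density given by Lemma 3.2 when all the $G_{y_k}$ are replaced by zero. Let $R_\ell$ be the matrix density obtained, row by row, when $G_{y_\ell}$ is replaced by the identity matrix, and $F_y$ and the other $G_{y_k}$ by zero. The backward construction gives $R_\ell=0$ after $\tau_\ell$, and linearity gives

$$p=P+\sum_{\ell=1}^{N+1}G_{y_\ell}R_\ell.\tag{6.2}$$

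The Hamiltonians of [BS2] are

$$h:=F(t,y,u)+\int_t^TP(s)f(s,t,y,u)\,ds,\qquad H_\ell:=f(\tau_\ell,t,y,u)+\int_t^{\tau_\ell}R_\ell(s)f(s,t,y,u)\,ds.$$

For each of the two choices of data, insert (6.1) into the first equation of (3.3). For $R_\ell$, also expand $\Gamma_{\ell k}$ by $\Gamma=\mathrm{Id}+\Lambda\Gamma$. Along the fixed process this gives

$$P(t)=\frac{\partial h}{\partial y}+\sum_{k:\,t<\tau_k<T}\ \sum_{i=k}^N\Big(\int_{\tau_i}^TP\lambda_i\,ds\Big)\Gamma_{ik}K(\tau_k,t),\tag{6.3}$$

$$R_\ell(t)=\frac{\partial H_\ell}{\partial y}+\sum_{k:\,t<\tau_k<T}\ \sum_{i=k}^N\Big(\lambda_i(\tau_\ell)+\int_{\tau_i}^TR_\ell\lambda_i\,ds\Big)\Gamma_{ik}K(\tau_k,t),\qquad t<\tau_\ell.\tag{6.4}$$

The substitution is reversible, so these equations determine $P$ and $R_\ell$.

Now suppose that $D_j$ exists. For $t>\tau_j$ set

$$\eta_j(t):=\Omega f(t)+g_{\tau_j}(t,x)+\lambda_j(t)D_j,\qquad \tilde\eta_j(t):=\eta_j(t)+\sum_{j<k\le i\le N}\lambda_i(t)\Gamma_{ik}\,\eta_j(\tau_k).\tag{6.5}$$

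The identity $\Gamma=\mathrm{Id}+\Lambda\Gamma$ gives $\tilde\eta_j(\tau_\ell)=\sum_{k>j}\Gamma_{\ell k}\eta_j(\tau_k)$ for $\ell>j$. Writing out (5.5) and then using (6.1), we find

$$\frac{\partial J}{\partial\tau_j}-\Omega F-G_{\tau_j}-G_{y_j}D_j=\int_{(\tau_j,T]}\psi(dt)\,\eta_j(t)=\int_{\tau_j}^Tp\,\tilde\eta_j\,dt+\sum_{\ell>j}G_{y_\ell}\tilde\eta_j(\tau_\ell).$$

Substitution of (6.2) yields:

**Theorem 6.1.** *Assume (1)–(5), let $\boldsymbol\tau\in S_N$, and suppose that $D_j$ exists. With $P$, $R_\ell$ and $\tilde\eta_j$ determined by (6.3)–(6.5),*

$$\frac{\partial J}{\partial\tau_j}=\Omega F+\int_{\tau_j}^TP\tilde\eta_j\,dt+G_{\tau_j}+G_{y_j}D_j+\sum_{\ell=j+1}^{N+1}G_{y_\ell}\Big[\tilde\eta_j(\tau_\ell)+\int_{\tau_j}^{\tau_\ell}R_\ell\,\tilde\eta_j\,dt\Big].\tag{6.6}$$

*If $\boldsymbol\tau$ is a local minimizer of $J$, the right-hand side is zero.* ///

This is the corrected statement of Theorems 5.1 and 5.2 of [BS2]. The functions denoted there by $p_j(t)$ and $R_j(\tau_\ell^-,t)$ correspond to $P(t)$ and $R_\ell(t)$ restricted to $t>\tau_j$. The differences from the printed formulas are as follows.

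(a). The diagonal terms $i=k$ of (6.3)–(6.5) are absent from [BS2, (4.8), (5.5), (5.11)]. They are lost in [BS2, (3.5)], although the corresponding terms are present in [BS1].

(b). The first integral in (6.6) contains $\tilde\eta_j$. In [BS2, (5.6)] it contains $\eta_j$, and [BS2, (5.12)] has $\eta_j$ throughout.

(c). Two indices are adjusted. The factor $\lambda$ in [BS2, (5.5)] must carry the inner summation index, and the inner sum in [BS2, (4.8)] must start at $j+1$.

If the $g_k$ do not depend on the $y_i$, then every $\lambda_i$ vanishes and Theorem 6.1 is exactly the printed result. In general the printed result is false.

**Example 6.2.** Take $n=1$, $N=2$, $y_0=f=G=0$ and $F=-y$, with

$$g_0=0,\qquad g_1=\tau_1,\qquad g_2=y_2.$$

The state is $0$ up to $\tau_1$ and equals $\tau_1$ afterwards. Hence $J=-\tau_1(T-\tau_1)$ and $\partial J/\partial\tau_1=2\tau_1-T$. Every point $(T/2,\tau_2)$ of $S_2$ is a minimizer.

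For $j=1$ we have $P=-1$, $D_1=0$ and $\Omega F=\tau_1$. The function $\eta_1$ equals $1$ on $(\tau_1,\tau_2]$ and $0$ afterwards. The printed formulas [BS2, (5.6), (5.12)] therefore give $2\tau_1-\tau_2$, which is nonzero at every minimizer. In (6.5), the diagonal term $i=k=2$ makes $\tilde\eta_1=1$ on all of $(\tau_1,T]$, and (6.6) gives the correct value $2\tau_1-T$. Thus both (a) and (b) are needed. ///

## 7. The special case of ordinary differential equations.

As a check, let $y_0$ be constant, let $f=f(s,y,u)$, and let $g_k=\sum_{i\le k}I_i(\tau_i,y_i)$, with (1)–(5) in force. Then $\dot y=f$ between impulses, and the state jumps by $I_i$ at $\tau_i$. By (2.3), $D_j$ exists and equals $f(\tau_j,y_j,a_{j-1})$.

Put $\Psi(t):=\psi((t,T])$. Then $H=F+\Psi f$, and $q_k=\Psi(\tau_k^-)-\Psi(\tau_k^+)$ for $k\le N$. The system (3.3) becomes

$$-\dot\Psi=F_y+\Psi f_y,\qquad \Psi(T^-)=G_{y_{N+1}},\qquad \Psi(\tau_k^-)=\Psi(\tau_k^+)(\mathrm{Id}+\partial_yI_k)+G_{y_k}.$$

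Formula (5.5) becomes

$$\frac{\partial J}{\partial\tau_j}=(F+\Psi f)\big|_{\tau_j^-}-(F+\Psi f)\big|_{\tau_j^+}+\Psi(\tau_j^+)\,\partial_\tau I_j+G_{\tau_j}.$$

Its vanishing is the familiar jump condition for the Hamiltonian (compare [BH]).
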